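# The Sample-Path Complexity of Gradient-Free Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a smooth strongly convex function of $p$ variables can be minimized from $T$ noisy values when the guarantee must hold on every sample path that satisfies a deterministic noise condition. For any condition that Gaussian white noise meets with probability $1/2$, every deterministic algorithm has worst-case error at least of order
$$\min\Big\{1,\ \sqrt{p^3\big/\big(T\min\{p,\log T\}\big)}\Big\},$$
and this order is attained. Simultaneous perturbation stochastic approximation has expected error of order $p/\sqrt T$. Apart from a factor $\log T$, its $p$-fold saving over the Kiefer-Wolfowitz algorithm therefore requires randomization.

## 1. Introduction

The Kiefer-Wolfowitz (KW) algorithm minimizes a function from noisy values by perturbing one coordinate at a time. Spall's simultaneous perturbation stochastic approximation (SPSA) algorithm [15] perturbs all $p$ coordinates at random, and can save a factor $p$ in measurements. On smooth strongly convex functions, coordinate differences reach error $\epsilon$ with $O(p^3/\epsilon^2)$ measurements. Random perturbations need only $O(p^2/\epsilon^2)$, which is optimal [1, 14].

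In [16], Wang and Chong characterize the convergence of SPSA by deterministic conditions on the sample path. Their condition on the perturbations involves the gradients of the objective, so it cannot be checked in advance. They ask why random perturbations should outperform better gradient estimates, and they expect a sample-path analysis to give the answer. Deterministic perturbation sequences that ensure convergence have since been constructed [2, 13]. This leaves open whether any deterministic property of the perturbations and noise accounts for the efficiency of SPSA.

Recent lower bounds for deterministic algorithms [7], including the separation from randomized algorithms by Peng, Tang, and Jia [12], concern exact function values. As noted in [12], independent noise can supply random bits, so those bounds do not transfer to it. Lam, Li, and Zhang [8] allow noise but consider only gradient estimation from points fixed in advance. Their upper and lower bounds differ by a power of $p$.

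In this paper, we settle the question for all algorithms and all deterministic noise conditions that Gaussian noise satisfies with probability at least $1/2$. For small $\epsilon$, the best possible sample-path guarantee takes
$$\Theta\left(\frac{p^3}{\epsilon^2\min\{p,\log(p/\epsilon)\}}\right)$$
measurements. The lower bound allows arbitrary adaptive measurements and arbitrary processing. Thus the KW algorithm is optimal along sample paths up to one logarithm, and no condition that is decoupled from the objective can explain the efficiency of SPSA. We also obtain the optimal rates, up to logarithms, for every higher integer order of smoothness.

## 2. Stochastic Approximation under Deterministic Noise Conditions

Let $\mathcal F_2$ be the class of objectives $L:\mathbb R^p\to\mathbb R$ satisfying:

(A1) $L$ is 1-strongly convex, and $f=\nabla L$ is 3-Lipschitz.

(A2) The minimizer $x^*$ satisfies $\|x^*\|\le1$.

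Condition (A1) holds exactly when $f(x)-2x$ is 1-Lipschitz. The *error* $L(x)-L(x^*)$ lies between $\frac12\|x-x^*\|^2$ and $\frac32\|x-x^*\|^2$.

Write $\|D^aL(x)\|$ for the largest absolute $a$th derivative of $L$ at $x$ along a unit direction. For an integer $m\ge3$, the class $\mathcal F_m$ also requires:

(A3) $L\in C^m$ and $\|D^mL\|\le1$ everywhere.

Throughout, $C$ denotes a positive constant that depends at most on $m$ and may change from line to line.

A *deterministic algorithm* observes
$$y_n=L(z_n)+e_n,\qquad n=1,\dots,T,$$
where $z_n\in\mathbb R^p$ is any Borel function of $y_1,\dots,y_{n-1}$. Its output $\hat x$ is any Borel function of $y_1,\dots,y_T$. A *randomized algorithm* may also use a random element $\omega$, such as a perturbation sequence.

**Definition 1.** A *noise condition* is a Borel set $\mathcal E\subset\mathbb R^T$. It is *admissible* if its standard Gaussian measure is at least $1/2$. We put
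$$R_m(\mathcal E)=\inf\ \sup_{L\in\mathcal F_m,\ e\in\mathcal E}\ \big[L(\hat x)-L(x^*)\big],$$
where the infimum is over deterministic algorithms.

The algorithm and the condition may be tailored to each other. For example, $\mathcal E$ may bound the partial sums of the noise weighted by the algorithm's gains and perturbations, as in [16].

For comparison, we record the rate of SPSA in this setting. It rests on the following bias estimate, in which $f_B$ denotes $f$ with the coordinates outside $B$ set to zero.

**Lemma 1.** *Let $L$ satisfy (A1), and let $d$ have independent uniform signs on a set $B$ of coordinates and zeros elsewhere. For $c>0$,*
$$\big\|c^{-1}E[L(x+cd)\,d]-f_B(x)\big\|\le6c\sqrt{|B|}.$$

*Proof.* For $i\in B$, the $i$th coordinate of $c^{-1}E[L(x+cd)d]$ is $Ef^i(x+cd')$, where $d'$ is $d$ with its $i$th entry replaced by an independent uniform variable on $[-1,1]$. This is within $3c$ of $Ef^i(x+cd)$. Finally, $\|Ef(x+cd)-f(x)\|\le3c\sqrt{|B|}$. □

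Consider $\lfloor T/2\rfloor$ iterations of the SPSA algorithm
$$x_{n+1}=\Pi(x_n-a_ng_n),\qquad g_n=\frac{y_{2n-1}-y_{2n}}{2c}\,d_n,\tag{1}$$
with measurements at $x_n\pm cd_n$. Here the $d_n$ are independent and uniform on $\{\pm1\}^p$, and $\Pi$ is projection onto the unit ball. We take $x_1=0$, $a_n=2/(n+1)$, and $c=T^{-1/4}$. Results of the following type are known [1, 5].

**Proposition 1.** *For every $L\in\mathcal F_2$ and every fixed $e$ with $\|e\|^2\le4T$, algorithm (1) has expected error at most $Cp/\sqrt T$.*

*Proof.* We may assume $T\ge2$ and $p\le\sqrt T$. Since $d_n$ is symmetric, the noise does not affect $E[g_n\mid x_n]$, which is within $6c\sqrt p$ of $f(x_n)$ by Lemma 1. The noiseless difference quotient is within $\frac32cp$ of $d_n^\top f(x_n)$, and $\|f(x_n)\|\le6$. Hence
$$E\|g_n\|^2\le Cpc^{-2}(1+e_{2n-1}^2+e_{2n}^2).$$
By strong convexity, $\Delta_n=E\|x_n-x^*\|^2$ satisfies
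$$\Delta_{n+1}\le(1-a_n)\Delta_n+36a_npc^2+a_n^2E\|g_n\|^2.$$
Multiplying by $n(n+1)$ and summing bounds the final $\Delta_n$ by $36pc^2+Cp/(c^2T)$. □

## 3. Hiding a Gradient from an Adaptive Algorithm

Our hard objectives have the form $\|x\|^2+\gamma\psi(x)$, where $\theta=\nabla\psi(0)$ is a Gaussian vector. To locate the minimizer, the algorithm must estimate $\theta$. We shape $\psi$ so that its values at the measured points depend only weakly on $\theta$.

There are two difficulties. To keep the noise Gaussian, we must commit to each value before the later points are known. Also, the algorithm can move in directions correlated with $\theta$, along which smoothness forces $\psi$ to change quickly. We account for these directions by a running approximation $h_n$ of $\theta$.

Put $z_0=h_0=0$ and
$$M=T+20p,\qquad\nu=\log M,\qquad Z=7\sqrt\nu.$$
Given $\theta$, points $z_1,\dots,z_T$, and vectors $h_1,\dots,h_T$, define
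$$b_{ij}=(\theta-h_{\max(i,j)})^\top(z_i-z_j),\qquad 0\le i,j\le T.\tag{2}$$
We say that $h$ *tracks* $\theta$ if $|b_{ij}|\le Z\|z_i-z_j\|$ for all $i,j$.

**Definition 2.** A *response rule* is a sequence of real Borel functions
$$H_n=H_n(\theta;z_1,\dots,z_n,h_1,\dots,h_n),\qquad n=1,\dots,T.$$
It has *sensitivity* $\lambda$ if every $H_n$ is $\lambda$-Lipschitz in $\theta$. For given $(\theta,z,h)$, an *interpolant* is a differentiable function $\psi$ with $\nabla\psi(0)=\theta$ and $\psi(z_n)=H_n$ for $n=1,\dots,T$.

We first show that $\theta$ can be tracked without being revealed. The updates borrow from private query release [6] and the exponential mechanism [11]. The integration by parts is the one behind the van Trees inequality [4].

**Lemma 2.** *Fix a deterministic algorithm, a response rule of sensitivity $\lambda$, and $\gamma>0$ with $\gamma\lambda\le\sqrt{p/T}$. Let $\theta\in\mathbb R^p$ and $e\in\mathbb R^T$ be independent standard Gaussian vectors. One can generate $h_1,\dots,h_T$ sequentially so that, when the algorithm is given the values*
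$$y_n=\|z_n\|^2+\gamma H_n+e_n,\tag{3}$$
*the following hold:*

*(i) $h$ tracks $\theta$ with probability at least $0.9$.*

*(ii) Every Borel function $\tilde\theta$ of $y_1,\dots,y_T$ satisfies $P(\|\tilde\theta-\theta\|<\sqrt p/30)\le0.1$.*

*Proof.* Once $z_n$ is chosen, list the unit vectors $\pm(z_n-z_i)/\|z_n-z_i\|$ with $0\le i<n$ and $z_i\ne z_n$. There are at most $2T$ of them. Starting from $h=h_{n-1}$, draw either a vector $u$ from the list or $u=0$, with probabilities proportional to
$$w(u)=\exp\big(\sqrt\nu\,(\theta-h)^\top u-5\nu\big)\quad(u\ne0),\qquad w(0)=1.$$
If $u\ne0$, replace $h$ by $h+\sqrt\nu\,u$ and draw again. If $u=0$, set $h_n=h$ and give the algorithm (3). After $20p$ nonzero draws in total, stop drawing and keep $h$ fixed for the rest of the run. There are thus at most $M$ draws. Let $N$ be the number of nonzero ones.

Let $\tau$ be the record of all draws and all values $y_n$. It determines every $z_n$ and $h_n$. Its likelihood $\ell(\theta,\tau)$ is a product of Gaussian densities and drawing probabilities. For fixed $\tau$, this is positive, bounded, and Lipschitz in $\theta$. The score exists almost surely and equals
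$$S=\nabla_\theta\log\ell=\gamma\sum_ne_n\nabla_\theta H_n+\sqrt\nu\sum_{\text{draws}}(u-\bar u),$$
where $\bar u$ is the mean of the draw given $\theta$ and the past. In chronological order these terms are martingale differences. Therefore
$$E\|S\|^2\le\gamma^2\lambda^2T+\nu EN\le p+\nu EN.\tag{4}$$
Let $\varphi(\theta,\tau)$ be a bounded vector field that is uniformly Lipschitz in $\theta$. Integration by parts in $\theta$, with $\tau$ fixed, gives
$$E[(\theta-S)^\top\varphi]=E[\operatorname{div}_\theta\varphi].\tag{5}$$

Take $\varphi=h_T$, which is bounded and depends only on $\tau$. Then
$$E\big[\|\theta\|^2-\|\theta-h_T\|^2\big]=E\big[2S^\top h_T-\|h_T\|^2\big]\le E\|S\|^2.\tag{6}$$
A nonzero draw decreases $\|\theta-h\|^2$ by
$$2\sqrt\nu\,(\theta-h)^\top u-\nu=3\nu+2\log\big(M^3w(u)\big).$$
The probability of drawing $u$ is at most $w(u)$, and $t\log(1/t)\le1$ for $t>0$. So the negative part of the last logarithm has expectation at most $2TM^{-3}$ per draw. Consequently the left side of (6) is at least $3\nu EN-1$. With (4), this yields
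$$\nu EN\le p,\qquad E\|S\|^2\le2p.$$

In particular, $P(N=20p)\le1/20$. If some listed $u$ has $(\theta-h)^\top u>Z$, the next draw is zero with probability at most $M^{-2}$. The probability that such a zero draw ever occurs is at most $1/M\le1/20$. Outside these two events, $h$ tracks $\theta$. This proves (i).

For (ii), apply (5) to $\varphi=(\theta-\tilde\theta)/\max\{r,\|\theta-\tilde\theta\|\}$. Its norm is at most 1. Its divergence is $p/r$ when $\|\theta-\tilde\theta\|<r$ and is nonnegative almost everywhere else. Hence
$$\frac pr\,P(\|\theta-\tilde\theta\|<r)\le E\|\theta-S\|\le3\sqrt p.$$
Take $r=\sqrt p/30$. □

The next lemma is the main construction. Its constants do not depend on the dimension or on the number of points. The smoothing step uses the regularization of Lasry and Lions [9].

**Lemma 3.** *For every $s>0$, there is a response rule of sensitivity $16s$ that, whenever $h$ tracks $\theta$, has an interpolant with $(1760Z/s)$-Lipschitz gradient.*

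*Proof.* Put $s_k=2^ks$. Let $K_n$ be the least integer $k\ge1$ with $s_k\ge\|z_n\|$, and let $K=\max_nK_n$. A *chain* is a sequence $j_0,\dots,j_K$ in $\{0,\dots,T\}$ with $j_K=0$. Define the penalties
$$P_k(j,x)=10Z\big(\|x-z_j\|-3s_k\big)_++100Z\Big(3s_k-\min_{i<j}\|x-z_i\|\Big)_+,$$
where the second term is zero for $j=0$. The first term favors nearby points, and the second gives priority to earlier ones. For $X=(x^0,\dots,x^{K-1})\in(\mathbb R^p)^K$, let
$$g(X)=\min_{\text{chains}}\ \sum_{k<K}\big[b_{j_kj_{k+1}}+P_k(j_k,x^k)\big].\tag{7}$$
This function is $110Z$-Lipschitz in each block $x^k$.

*Step 1: Optimal chains.* Suppose that $h$ tracks $\theta$. Fix $0\le n\le T$, and let $X$ lie in the box
$$\mathcal B_n=\{X:\|x^k-z_n\|\le s_k\text{ for all }k<K\}.$$
We claim that every optimal chain satisfies
$$\|z_{j_0}-z_n\|\le16s,\qquad j_k\le n\ \text{ for all }k,\qquad j_k=0\ \text{ for }k\ge K_n.\tag{8}$$

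Write $r_k=\|z_{j_k}-z_n\|$ and $\beta_k=(3s_k-\min_{i<j_k}\|x^k-z_i\|)_+$. Let $i_l$ be the first index with $\|x^l-z_{i_l}\|\le3s_l$. It exists because $n$ qualifies. We have $P_l(i_l,x^l)=0$ and $\|z_{i_l}-z_n\|\le4s_l$.

Fix $k<K$, and replace $j_0,\dots,j_k$ by $i_0,\dots,i_k$. Only the first $k+1$ summands of (7) change. Tracking gives $|b_{ij}|\le Z(\|z_i-z_n\|+\|z_j-z_n\|)$, so their new sum is at most $Z(16s_k+r_{k+1})$. Their old sum is at least
$$Z\sum_{l\le k}\big[10(r_l-4s_l)_++100\beta_l-2r_l\big]-Zr_{k+1}.$$
Using $r_l\le(r_l-4s_l)_++4s_l$ and optimality, we obtain
$$8(r_k-4s_k)_++100\beta_k\le2r_{k+1}+32s_k.\tag{9}$$
Thus $r_k\le8s_k+r_{k+1}/4$. Since $r_K=\|z_n\|\le s_K$, downward induction gives $r_k\le16s_k$ for all $k$.

Now (9) gives $\beta_k<s_k$. Every $i<j_k$ therefore satisfies $\|x^k-z_i\|>2s_k$, and so $\|z_i-z_n\|>s_k$. This excludes $i=n$. When $k\ge K_n$, it also excludes $i=0$. This proves (8).

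*Step 2: Smoothing.* Put $Q(X)=220Z\sum_{k<K}\|x^k\|^2/s_k$. For any $G$ that is $110Z$-Lipschitz in each block, define
$$G^\sharp(X)=\max_U\min_V\big[G(X+U+V)+Q(V)-2Q(U)\big].$$
An optimal $V$ has $\|v^k\|\le s_k/2$, since otherwise setting that block to zero improves it. The inner minimum of $G(\,\cdot+V)+Q(V)$ has the same blockwise Lipschitz constants as $G$. Hence an optimal $U$ has $\|u^k\|\le s_k/4$. It follows that $G^\sharp(X)$ depends only on the values of $G$ within $3s_k/4$ of $X$ in each block.

We can write $\min_V[G(Y+V)+Q(V)]=Q(Y)+A(Y)$, where $A$ is an infimum of affine functions and is thus concave. Then
$$G^\sharp(X)=\max_Y\big[A(Y)+Q(Y)-2Q(Y-X)\big]=2Q(X)+\max_Y\big[A(Y)-Q(Y-2X)\big].$$
The first expression shows that $G^\sharp+2Q$ is convex. The last bracket is jointly concave in $(X,Y)$, so $G^\sharp-2Q$ is concave.

Set $W(x)=g^\sharp(x,\dots,x)$. Since $\sum_k1/s_k\le2/s$, both $880(Z/s)\|x\|^2+W(x)$ and $880(Z/s)\|x\|^2-W(x)$ are convex. Hence $W$ is differentiable with $(1760Z/s)$-Lipschitz gradient.

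*Step 3: The response rule.* Define $g_n$ by (7), with $K_n$ in place of $K$, using only chains whose indices are at most $n$ and which satisfy $\|z_{j_0}-z_n\|\le16s$. Such chains exist, since we may take $j_0=n$. Put
$$H_n=\theta^\top z_n-g_n^\sharp(z_n,\dots,z_n).$$
Blocks on which $g_n$ does not depend have no effect on $g_n^\sharp$, so $H_n$ involves only $\theta$ and the data up to time $n$. It is continuous on each Borel set where $K_n$ and the allowed chains are fixed, so it is Borel.

By (2), the coefficient of $\theta$ in the cost of a chain telescopes to $z_{j_0}$. Therefore $g_n-\theta^\top z_n$ is $16s$-Lipschitz in $\theta$, uniformly in $X$. Maxima and minima preserve this bound. The rule thus has sensitivity $16s$, whether or not $h$ tracks $\theta$.

If $h$ tracks $\theta$, then (8) shows that $g=g_n$ on $\mathcal B_n$. Here we use that the summands with $k\ge K_n$ and $j_k=j_{k+1}=0$ vanish on $\mathcal B_n$. By Step 2, $\psi(x)=\theta^\top x-W(x)$ satisfies $\psi(z_n)=H_n$. Also, (8) gives $g=0$ on $\mathcal B_0$. So $W$ vanishes for $\|x\|\le s/4$, and $\nabla\psi(0)=\theta$. □

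For higher smoothness, we replace the minimum over chains by an average, at the cost of logarithmic factors. The weights are a smooth sequential version of the partitions of unity that Lee and Naor [10] use for Lipschitz extension.

**Lemma 4.** *For every $m\ge3$ and $s>0$, there is a response rule of sensitivity $C\nu s$ that, whenever $h$ tracks $\theta$, has a $C^m$ interpolant satisfying*
$$\|D^a\psi\|\le CZ\nu s^{1-a},\qquad2\le a\le m.$$

*Proof.* Let $\phi(x)=\exp(1-\sqrt{1+\|x\|^2})$. Then $0<\phi\le1$, $\phi(0)=1$, and $\nabla\phi(0)=0$. Restricting to lines shows that $\|D^a\phi\|\le C\phi$ for $a\le m$. At scale $s_k=2^ks$, put
$$\phi_i(x)=\phi\Big(\frac{x-z_i}{s_k}\Big),\qquad\Phi_i=\sum_{l\le i}\phi_l,\qquad w_i^k=\phi_i\prod_{l<i}(1-\phi_l),$$
for $0\le i\le T$, with $\Phi_{-1}=0$.

Each term in the Leibniz expansion of $D^aw_i^k$ differentiates at most $a$ of the factors $1-\phi_l$. The product of the remaining ones is at most $\exp(a-\Phi_{i-1})$. Thus, for $0\le a\le m$,
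$$\|D^aw_i^k\|\le Cs_k^{-a}\phi_i(1+\Phi_{i-1})^a\exp(-\Phi_{i-1})\le Cs_k^{-a}\phi_i\exp(-\Phi_i/2).$$
Comparison with an integral gives $\sum_i\phi_i\exp(-\Phi_i/2)\le2$. Moreover, if $\|x-z_i\|>2\nu s_k$, then $\|x-z_i\|\phi_i\le Cs_k/M$. Therefore
$$\sum_i\|D^aw_i^k\|\le Cs_k^{-a},\qquad\sum_i\|x-z_i\|\,\|D^aw_i^k\|\le C\nu s_k^{1-a}.\tag{10}$$

Define
$$W_k=\sum_{i,j}b_{ij}w_i^kw_j^{k+1},\qquad\psi(x)=\theta^\top x-\sum_{k\ge0}W_k(x).$$
Under tracking, $|b_{ij}|\le Z(\|x-z_i\|+\|x-z_j\|)$, so (10) gives $\|D^aW_k\|\le CZ\nu s_k^{1-a}$. Also $W_k(0)=0$ and $\nabla W_k(0)=0$, because $b_{00}=0$ and every other term contains a factor $1-\phi_0$. The series therefore converges locally uniformly with its first $m$ derivatives. It gives $\nabla\psi(0)=\theta$ and the stated bounds. It converges without tracking too, since the bound on $b_{ij}$ always holds with some finite constant in place of $Z$.

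Put $H_n=\psi(z_n)$. At $z_n$, the weights with index greater than $n$ vanish and the others sum to 1. So $H_n$ involves only $\theta$ and the data up to time $n$. Let $\bar z^k=\sum_iw_i^k(z_n)z_i$, which tends to $z_0=0$ as $k\to\infty$. Then $H_n$ is affine in $\theta$ with gradient
$$z_n-\sum_{k\ge0}(\bar z^k-\bar z^{k+1})=z_n-\bar z^0.$$
By (10), its norm is at most $C\nu s$. □

## 4. Optimal Sample-Path Rates

We first turn a response rule into a lower bound that holds for every admissible noise condition.

**Lemma 5.** *Consider a response rule of sensitivity $\lambda$, and let $\gamma>0$ satisfy $\gamma\lambda\le\sqrt{p/T}$ and $3\gamma\sqrt p\le1$. Suppose that, whenever $h$ tracks $\theta$ and $\|\theta\|\le3\sqrt p$, there is an interpolant $\psi$ for which $\gamma\nabla\psi$ is $(1/180)$-Lipschitz. If $m\ge3$, suppose also that $\gamma\psi$ satisfies (A3). Then $R_m(\mathcal E)\ge\gamma^2p/C$ for every admissible $\mathcal E$.*

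*Proof.* Run any deterministic algorithm as in Lemma 2, and take $\tilde\theta=-2\hat x/\gamma$. With probability at least $1-0.1-0.1-1/9>0.68$,
$$h\text{ tracks }\theta,\qquad\|\theta\|\le3\sqrt p,\qquad\|2\hat x+\gamma\theta\|\ge\gamma\sqrt p/30.$$
With probability at least $0.18$ we also have $e\in\mathcal E$. Fix such an outcome, and put $L(x)=\|x\|^2+\gamma\psi(x)$.

This function satisfies (A1), and (A3) if $m\ge3$. From $f(x^*)=0$ we get $\|2x^*+\gamma\theta\|\le\|x^*\|/180$. Hence $\|x^*\|\le\gamma\|\theta\|\le3\gamma\sqrt p\le1$, so $L\in\mathcal F_m$. Furthermore,
$$2\|\hat x-x^*\|\ge\gamma\sqrt p/30-\gamma\sqrt p/60.$$

Finally, (3) reads $y_n=L(z_n)+e_n$. By induction on $n$, the algorithm applied to the fixed pair $(L,e)$ measures at the same points and returns the same $\hat x$. □

We can now prove the main result. Put
$$\rho=\min\left\{1,\ \sqrt{\frac{p^3}{T\min\{p,\log(3T)\}}}\right\}.$$

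**Theorem 1.** *There is an absolute constant $C$ such that, for all $p,T\ge1$:*

*(a) Every admissible noise condition $\mathcal E$ satisfies $R_2(\mathcal E)\ge\rho/C$.*

*(b) Some admissible noise condition $\mathcal E\subset\{\|e\|^2\le4T\}$ satisfies $R_2(\mathcal E)\le C\rho$.*

*Proof.* (a) Use Lemma 3 with $s=180\cdot1760\,Z\gamma$. The sensitivity is at most $C\gamma\sqrt\nu$, so Lemma 5 applies with
$$\gamma^2=C^{-1}\min\big\{1/p,\sqrt{p/(T\nu)}\big\}.$$
It gives
$$R_2(\mathcal E)\ge C^{-1}\min\big\{1,\sqrt{p^3/(T\nu)}\big\}.\tag{11}$$

Next take $\psi(x)=\theta^\top x/\sqrt{1+\|x\|^2/s^2}$ and $H_n=\psi(z_n)$. This rule has sensitivity $s$, and differentiation gives $\|D^2\psi\|\le6\|\theta\|/s$. With $s=180\cdot18\,\gamma\sqrt p$ and $\gamma^2=C^{-1}\min\{1/p,T^{-1/2}\}$, Lemma 5 gives
$$R_2(\mathcal E)\ge C^{-1}\min\{1,p/\sqrt T\}.\tag{12}$$
If $T<p$, then (12) proves (a). Otherwise $\nu\le C\log(3T)$, and (a) follows from the larger of (11) and (12).

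(b) We apply the exhaustive sign cycles of [2] block by block. Put
$$q=\min\big\{p,\ 1+\lfloor\tfrac14\log_2T\rfloor\big\},\qquad c^4=\frac p{qT}.$$
Then $\min\{1,pc^2\}$ is within a constant factor of $\rho$. If $pc^2>1$, the output $0$ suffices, so assume $pc^2\le1$.

Divide the coordinates into $\lceil p/q\rceil$ blocks of size at most $q$. A *sweep* at $x$ makes $2^q$ measurements for each block, at the points $x+cd$, using every sign vector $d$ on that block equally often. A sweep takes at most $2p2^q/q$ measurements.

Start from $x_1=0$. In round $j$, make $2^{j-1}$ sweeps at $x_j$. On each block, estimate the gradient by the average of $yd/c$ over that block's measurements. Call the resulting vector $\hat f_j$, and set $x_{j+1}=x_j-\hat f_j/2$. Let $J\ge0$ be the number of complete rounds that $T$ measurements allow. Then
$$2^{-J}\le4\cdot2^qc^4.\tag{13}$$

By Lemma 1,
$$\|\hat f_j-f(x_j)-\zeta_j\|\le6c\sqrt p,$$
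where $\zeta_j$ is a fixed linear function of $e$ that does not depend on $L$. The map $x-f(x)/2$ is a contraction with factor $1/2$. Therefore, for every $L\in\mathcal F_2$ and every $e$,
$$\|x_{J+1}-x^*\|\le2^{-J}+6c\sqrt p+\xi(e),\qquad\xi(e)=\sum_{j=1}^J2^{j-J-1}\|\zeta_j\|.\tag{14}$$
For standard Gaussian $e$, we have $E\|\zeta_j\|^2=pc^{-2}2^{1-q-j}$. By (13),
$$E\xi\le\tfrac52\sqrt p\,c^{-1}2^{-(q+J)/2}\le5c\sqrt p.$$
Markov's inequality shows that
$$\mathcal E=\big\{e:\|e\|^2\le4T,\ \xi(e)\le20c\sqrt p\big\}$$
is admissible.

Since $pc^2\le1$ and $q\le p$, we have $p^2\le T$ and hence $c^4\le T^{-1/2}$. Also $2^q\le2T^{1/4}$, so (13) gives $2^{-J}\le8c$. On $\mathcal E$, the right side of (14) is therefore at most $34c\sqrt p$. The error is at most $Cpc^2$. □

The lower bound extends to conditions imposed jointly on the perturbations and the noise.

**Corollary 1.** *Let a randomized algorithm use a random element $\omega$, and let $e$ be standard Gaussian and independent of $\omega$. Let $\mathcal G$ be a measurable set of pairs $(\omega,e)$ with probability at least $1/2$. If the error is at most $\epsilon$ for all $(\omega,e)\in\mathcal G$ and all $L\in\mathcal F_2$, then $\epsilon\ge\rho/C$.*

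*Proof.* By Fubini's theorem, the section $\{e:(\omega,e)\in\mathcal G\}$ is admissible for some $\omega$. Fix this $\omega$ and apply Theorem 1(a). □

For smoother objectives, coordinate differences of higher order, introduced by Fabian [3], are optimal up to logarithms.

**Theorem 2.** *Let $m\ge3$ and $\rho_m=\min\{1,\ p(p/T)^{(m-1)/m}\}$. Every admissible $\mathcal E$ satisfies*
$$R_m(\mathcal E)\ge\frac{\rho_m}{C\log^3(T+20p)},$$
*and some admissible $\mathcal E$ satisfies $R_m(\mathcal E)\le C\rho_m$.*

*Proof.* Use Lemma 4 with
$$s=\min\big\{p^{-1/(2m-2)},\ (p/T)^{1/(2m)}\big\}\le1,\qquad\gamma=\frac{s^{m-1}}{C\nu^{3/2}}.$$
For sufficiently large $C$, all hypotheses of Lemma 5 hold. Since $ps^{2m-2}=\rho_m$, the lower bound follows.

For the upper bound, put $c^{2m}=p/T$. As before, we may assume $pc^{2m-2}\le1$. Fix numbers $\alpha_0,\dots,\alpha_{m-1}$ such that $\sum_l\alpha_lF(l)=F'(0)$ for all polynomials $F$ of degree less than $m$. A sweep now estimates the derivative along each coordinate vector $v$ by measuring $c^{-1}\sum_l\alpha_lL(x+lcv)$. It takes $mp$ measurements, and its bias has norm at most $C\sqrt p\,c^{m-1}$ by Taylor's theorem.

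Use the rounds from Theorem 1(b). Then $2^{-J}\le2mc^{2m}$ and
$$E\xi\le C\sqrt p\,2^{-J/2}/c\le C\sqrt p\,c^{m-1}.$$
The set $\{\xi\le2E\xi\}$ is admissible. On it, the analogue of (14) gives error at most $Cpc^{2m-2}=C\rho_m$. □

## 5. Some Remarks on Randomization

Under the noise condition of Theorem 1(b), SPSA has expected error $O(p/\sqrt T)$ on every input $(L,e)$, by Proposition 1. For $T\ge p^2$ this order is optimal. Indeed, the objective used for (12) depends only on $\theta$, so the failure probability in the proof of Lemma 5 can be averaged over $\omega$. On the same inputs, the best deterministic algorithm has error of order $\rho$. Randomization is therefore worth a factor of order $p/\min\{p,\log(p/\epsilon)\}$ in the number of measurements.

For $\mathcal F_m$, Akhavan et al. [1] obtain expected error $O((p^2/T)^{(m-1)/m})$ with random perturbations when $T\ge p^2$; see [17] for a matching lower bound. By Theorem 2, a sample-path guarantee costs $p^{1/(m-1)}$ times as many measurements, up to logarithms.

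Wang and Chong [16] consider it unlikely that the bias and noise terms explain the advantage of SPSA. In our setting, these terms do explain it. By Lemma 1, perturbing $q$ coordinates at once gives the same bias bound per coordinate as perturbing one, while each measurement serves $q$ coordinates. That bound relies on an average over $2^q$ sign patterns. A randomized algorithm obtains the average in expectation and can take $q=p$. Our deterministic algorithm visits every pattern, which limits $q$ to order $\log T$. Theorem 1(a) shows that no other deterministic method does better.

The hard objective in Theorem 1 depends on the noise sequence. This is legitimate because a sample-path guarantee covers every pair $(L,e)$. It is also why extracting random bits from the noise does not evade the bound. We make no such claim about the expected error of an adaptive algorithm on an objective fixed independently of the noise. For nonadaptive measurements, however, the construction gives a bound of that kind.

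**Proposition 2.** *Let $T\ge p^{5/2}$, let $z_1,\dots,z_T$ be fixed, and let $e$ be standard Gaussian. For every estimator $\hat f$ of $f(0)$, there is an $L\in\mathcal F_3$ such that*
$$E\|\hat f-f(0)\|^2\ge\frac{p^{5/3}T^{-2/3}}{C\log^3(3T)}.$$

*Proof.* Use the construction of Theorem 2 with $m=3$. Since the points are fixed, the draws in Lemma 2 do not involve $e$. Thus $L$ is independent of $e$, and $f(0)=\gamma\theta$. Apply Lemma 2 with $\tilde\theta=\hat f/\gamma$. As in Lemma 5, with probability at least $0.68$ we have both $L\in\mathcal F_3$ and $\|\hat f-f(0)\|\ge\gamma\sqrt p/30$. Fubini's theorem gives a fixed $L$ with the required error. □

For a class containing $\mathcal F_3$, Lam et al. [8] show that central differences have mean squared error $O(p^{5/3}T^{-2/3})$. Their lower bounds have order $p^{4/3}T^{-2/3}$ for linear estimators and $T^{-2/3}$ for general ones. Proposition 2 closes both gaps up to logarithms when $T\ge p^{5/2}$.

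## 6. Conclusion

We determined the best sample-path guarantee for noisy minimization of smooth strongly convex functions, up to absolute constants. It improves on the KW algorithm by only a logarithmic factor in the number of measurements. Deterministic conditions on the perturbations and noise can ensure that SPSA converges, but any condition that explains its efficiency must refer to the objective. For higher smoothness, the exact logarithmic factor remains open.
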